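\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\result}[1]{\par\vspace{2ex}\noindent\textbf{#1.}\ }
\newcommand{\after}{\par\vspace{2ex}}

\begin{document}

\title{The Least Costly Path to Global Free Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask in what order free trade agreements (FTAs) should be signed in the symmetric linear competing importers model with $n$ countries, degree of comparative advantage $\lambda$, and Nash external tariffs.
We compare all paths from the tariff war to global free trade on which one country revises its agreements at each date.
We show that (i) every such path takes world welfare below its tariff-war level if and only if $\lambda$ is below a threshold, which lies between $n-5$ and $n-4$ for $n\ge5$,
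(ii) the undiscounted cumulative loss is minimized only by making countries hubs one at a time, and
(iii) this hub path also minimizes the peak loss, exactly if $\lambda\ge2$ and up to a factor $1+O(1/n)$ otherwise.
For fixed $\lambda$, the unavoidable peak is asymptotically $8n/(27(2+\lambda))$ times the loss from the tariff war.
The hub path is the unique subgame perfect equilibrium outcome of a game in which every pair of countries negotiates once.
\end{abstract}

\section{Introduction}

Free trade agreements (FTAs) are often defended as steps toward global free trade.
The theoretical debate on this defense has concentrated on whether the last step is ever taken.
Liberalization takes decades, however, and the world has to live under each regime that it passes on the way.
Two processes with the same destination can have different costs.

Okada and Shirata (2021) study one such process in an $n$-country version of the competing importers model of Missios et al.\ (2016).
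A single FTA admits one country at a time.
They find that it stops short of the whole world if accession needs the members' consent, and that it grows to global free trade otherwise.
On this ground they recommend open access without consent.
They also solve for the equilibrium tariffs under every regime of overlapping FTAs, although their game generates few of these regimes.

That solution makes it possible to compare their process with all its rivals.
How much must the world lose on the way to global free trade, and in what order should the agreements be signed?
We call a sequence of regimes from the tariff war to global free trade a \emph{gradual path} if one country revises its agreements at each date.
Agreements may overlap, they may be cancelled, and a country may move many times.
The process of Okada and Shirata is the \emph{accession path}.
On a \emph{hub path}, countries take turns signing bilateral FTAs with the whole world.
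The loss at a date is the shortfall of world welfare from its free trade level.

We obtain four results for their symmetric economy, in which $\lambda>0$ is the degree of comparative advantage.
First, there is a threshold $\lambda^*(n)$, between $n-5$ and $n-4$ for $n\ge5$, that decides whether things must get worse before they get better.
At or above it, world welfare never falls on a hub path.
Below it, every gradual path visits a regime that is worse than the tariff war.
Second, for all $n\ge3$ and $\lambda>0$, hub paths are the only gradual paths that minimize the undiscounted sum of losses.
Third, they also minimize the largest loss.
We prove this exactly for $\lambda\ge2$, and only up to a factor $1+O(1/n)$ for smaller $\lambda$.
For $\lambda\le n$, the least possible peak is
\[
\bigl(1+O(1/n)\bigr)\,\frac{(2n+\lambda)^3}{27n^2(2+\lambda)}
\]
times the loss from the tariff war.
For fixed $\lambda$, this ratio grows linearly in $n$.
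Fourth, a hub path requires no country to accept an unwanted partner.
It is the unique subgame perfect equilibrium (SPE) outcome when countries make bilateral offers in turn and each pair negotiates once.

That a preferential agreement can lower world welfare has been known since Viner (1950).
Krugman (1991) finds that world welfare is U-shaped in the number of symmetric blocs.
Kemp and Wan (1976) construct a harmless sequence of customs unions by means of transfers and suitably chosen external tariffs, and Panagariya and Krishna (2002) extend their construction to FTAs.
These works evaluate or construct particular regimes.
Our bounds hold for every gradual path, with external tariffs set in equilibrium.

Goyal and Joshi (2006) and Furusawa and Konishi (2007) study the stability of FTA networks, and Zhang et al.\ (2013) and Lake (2017) introduce farsighted countries.
Mukunoki and Tachi (2006) show with three countries that hub-and-spoke agreements can lead to free trade.
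The main concern of this literature is where the process ends.
In the present economy, an unavoidable fall in welfare needs at least five countries, so a three-country analysis cannot detect it.
The closest work in method is the sequential network design of Sun et al.\ (2025), which we discuss in Section~6.
To our knowledge, neither the optimal path nor the unavoidable loss has been determined before for an $n$-country model of overlapping FTAs.

Section~2 describes the economy, and Section~3 computes world welfare under any regime.
Section~4 contains the main results.
Section~5 works out an example, Section~6 treats extensions and related work, and Section~7 concludes.
The Appendices contain the proofs.

\section{The Economy}

We use the economy of Okada and Shirata (2021).
There are $n\ge3$ countries, $n$ non-numeraire goods and a numeraire.
At a domestic price $p$, each country demands $a-p$ units of a non-numeraire good, where $a>0$.
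Country $j$ supplies $(1+\lambda)p$ units of its own good $J$ and $p$ units of any other good.
It exports good $J$ to all other countries, where the price is the price in $j$ plus the importer's specific tariff.
Country $i$'s welfare $W_i$ consists of consumer surplus, producer surplus and tariff revenue.

Two countries are \emph{partners} if they belong to a common FTA.
Partners impose no tariff on each other, and all other tariffs are chosen non-cooperatively.
We identify an \emph{FTA regime} with the graph $G$ of partners.
Since FTAs may overlap, every graph is a regime.
The empty graph is the \emph{tariff war}, and the complete graph is \emph{global free trade}.
Let $n_j$ be the number of other countries that are not partners of $j$.
We write
\[
N=n-1,\qquad u=n+\frac\lambda2,\qquad s=u-N=1+\frac\lambda2,\qquad
\tau(x)=\frac{1}{1-x/u^2}.
\]
Note that $u>3$ and $s>1$.
Theorem~4.1 of Okada and Shirata (2021) states that, in equilibrium under any regime, each non-partner of $j$ imposes the tariff $t(n_j)$ on good $J$, where
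\begin{equation}
t(x)=\frac{a\lambda}{(2n+\lambda)^2-4x}=t_0\,\tau(x),\qquad t_0=\frac{a\lambda}{4u^2}.
\label{tariff}
\end{equation}
Welfare is always evaluated at these tariffs.
Part (i) of the next lemma is a compact form of their welfare formula.

\result{Lemma 2.1}
(i) Up to a constant that does not depend on the regime,
\[
W_i=\frac{(Nu-n_i)^2\,t(n_i)^2}{s}
+\sum_{\text{partners }j}u^2t(n_j)^2
+\sum_{\text{non-partners }j}(u^2-1)t(n_j)^2 .
\]
(ii) Under any regime, a bilateral FTA between two non-partners strictly raises the welfare of both.
\after

The first term is country $i$'s gain from exporting, and the two sums are its gains from importing.
By part (ii), an agreement can hurt the world only through its effect on third countries.

\section{World Welfare under an FTA Regime}

We now add up the welfare of all countries.

\result{Lemma 3.1}
World welfare under a regime $G$ falls short of its free trade level by $(t_0^2/u)L(G)$, where
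\begin{equation}
L(G)=\sum_{j=1}^n\ell(n_j),\qquad \ell(x)=x(u-x)\,\tau(x)^2 .
\label{loss}
\end{equation}
\after

We call $L(G)$ the \emph{loss}.
Tariffs on good $J$ split its world market into a high-price part and a low-price part.
The slopes of net supply in the two parts are $2n_j$ and $2(u-n_j)$, and for a given tariff the misallocation is proportional to their product.
In the tariff war, the low-price part consists of the exporter alone.
When the exporter acquires partners, importers start to pay different prices for the same good, and the loss may rise.

\result{Lemma 3.2}
Let $\theta=(2u-1)/u^3$ and $P(x,y)=u-x-y+\theta xy$.
\begin{enumerate}
\item[(i)] The function $\ell$ is strictly concave on $[0,u]$, and for $x\ne y$ in this interval,
\begin{equation}
\frac{\ell(y)-\ell(x)}{y-x}=\tau(x)^2\tau(y)^2P(x,y).
\label{slope}
\end{equation}
\item[(ii)] $|\ell(x)-\ell(x-1)|\le\ell(1)$ for $x=1,\dots,N$.
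\item[(iii)] There are $c>0$ and a strictly increasing function $f$ on $\{0,\dots,N\}$ with $f(0)=0$ such that
\begin{equation}
\ell(x)=c\,x(N-x)+f(x).
\label{split}
\end{equation}
\end{enumerate}

Part (iii) divides the loss into a cost of discrimination and a cost of protection.
The product $n_j(N-n_j)$ counts the pairs of importers that treat good $J$ differently.
It vanishes both in the tariff war and under global free trade.
The term $f(n_j)$ falls whenever $j$ gains a partner.

Suppose that a single FTA with $m\ge2$ members forms.
The loss then exceeds that of the tariff war by $m[\ell(n-m)-\ell(N)]$.
Since $P(n-m,N)=s-(n-m)(1-\theta N)$ and $0<\theta N<2/n$, equation \eqref{slope} gives the following.

\result{Proposition 3.1}
A single FTA with $m\ge2$ members leaves the world strictly worse off than the tariff war if and only if
\[
n-m>\frac{1+\lambda/2}{1-\theta N}.
\]
\after

For fixed $\lambda$ and large $n$, a growing FTA is thus worse than no agreement at all until only about $1+\lambda/2$ countries remain outside.
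We next ask whether another arrangement of FTAs does better.

\section{Paths to Global Free Trade}

A \emph{move} by country $v$ is any change of regime that affects only pairs containing $v$.
Signing a bilateral FTA, acceding to an FTA and withdrawing from one are all moves.
A \emph{gradual path} is a sequence of regimes $G_0,G_1,\dots,G_T$, each obtained from the preceding one by a move.
It starts at the tariff war and ends on first reaching global free trade.
Its \emph{cumulative loss} is $\sum_dL(G_d)$, and its \emph{peak loss} is $\max_dL(G_d)$.

On the \emph{accession path}, $G_d$ consists of a single FTA with $d+1$ members.
A \emph{hub} is a country that is a partner of all others.
On a \emph{hub path}, the countries are put in some order, the first $d$ of them are hubs in $G_d$, and the other $n-d$ have no FTA among themselves.
Both paths take $n-1$ moves.
The loss on a hub path at date $n-k$ is
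\[
H_k=k\,\ell(k-1),\qquad k=1,\dots,n .
\]
In particular, $H_n$ is the loss from the tariff war, and $H_1=0$.

We first examine whether the world can avoid falling below the tariff war.

\result{Lemma 4.1}
Suppose that some $k$ countries, $1\le k\le n-1$, have no FTA among themselves under $G$.
Then $L(G)\ge\min\{H_k,H_n\}$.
If $H_k>H_n$ and $G$ is not the tariff war, then $L(G)>H_n$.

\result{Theorem 4.1}
There is a threshold $\lambda^*(n)$ with the following properties. It is zero for $n=3,4$, and it satisfies $n-5<\lambda^*(n)<n-4$ for $n\ge5$.
\begin{enumerate}
\item[(i)] If $\lambda\ge\lambda^*(n)$, the loss never rises along a hub path, and no gradual path has a smaller loss at any date $d\le n-1$.
\item[(ii)] If $\lambda<\lambda^*(n)$, every gradual path visits a regime that is strictly worse for the world than the tariff war.
More precisely, let $k_0$ be the least $k$ with $H_k>H_n$.
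If at least one FTA exists and some $k_0$ countries have no FTA among themselves, then the loss exceeds $H_n$.
For fixed $\lambda$, $k_0/\sqrt n\to\sqrt{1+\lambda/2}$ as $n\to\infty$.
\end{enumerate}

The number $k_0$ cannot be lowered, since $H_{k_0-1}\le H_n$.
Part (ii) therefore identifies the critical mass for an initiative that starts from the tariff war.
Even if its participants may sign any agreements with anyone, it lowers world welfare unless fewer than $k_0$ countries stay out of it.

When some loss is unavoidable, early losses can be traded against late ones.
The next theorem settles this trade-off for a patient planner.

\result{Theorem 4.2}
For every $n\ge3$ and $\lambda>0$, the cumulative loss of a gradual path is at least $H_2+\dots+H_n$.
Equality holds if and only if it is a hub path.
\after

A hub path minimizes both costs in \eqref{split}.
It removes protection as fast as possible, because only pairs of countries that have not moved keep their tariffs.
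Discrimination is a property of triples of countries.
Every group of three or four countries must incur it at least once, at a date when one of its members moves.
On a hub path, each group does so exactly once.

We turn to the peak loss.
Counting dates is of no use here, since a path may be arbitrarily long.
We look instead for a barrier that every path has to cross.

\result{Lemma 4.2}
Let $g$ be a nonnegative concave function on $[0,N]$ with $g(0)=0$.
Suppose that integers $1\le h\le z\le N-1$ satisfy
\begin{equation}
g(h)\ge g(z)\qquad\text{and}\qquad \frac{g(h)}{h}\ge\frac{g(z)-g(N)}{N-z}.
\label{barrier}
\end{equation}
Then every gradual path visits a regime with $\sum_jg(n_j)\ge(z+1)g(z)$.

\result{Theorem 4.3}
Let $L^*$ be the least peak loss of a gradual path.
\begin{enumerate}
\item[(i)] If $\lambda\ge2$, then $L^*=\max_kH_k$. That is, hub paths minimize the peak loss.
\item[(ii)] Uniformly over $0<\lambda\le n$, both $L^*$ and $\max_kH_k$ are equal to
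\[
\bigl(1+O(1/n)\bigr)\,\frac{(2n+\lambda)^3}{27n^2(2+\lambda)}\,H_n .
\]
\end{enumerate}

The intuition is clearest when $\lambda$ is small relative to $n$.
A good then causes little loss if its exporter has almost no partners, or almost all possible partners.
A planner would like to carry exporters from the first state to the second one by one, leaving the rest untouched.
Reciprocity rules this out.
Once a third of the countries are hubs, every other exporter has free access to at least a third of the world, and so its market is split.
The theorem shows that no combination of blocs, hubs and temporary withdrawals gets around this obstacle.

Finally, we give a rule under which countries follow a hub path of their own accord.
The \emph{open-offer rule} starts from the tariff war and has stages $i=1,\dots,n-1$.
\begin{enumerate}
\item At stage $i$, country $i$ offers a bilateral FTA to any subset of the countries $i+1,\dots,n$.
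\item The recipients simultaneously accept or reject. The accepted agreements take effect and give the regime $G_i$.
\end{enumerate}
Past actions are observed, and a country's payoff is its welfare under the final regime.
Each pair negotiates once, just as each country applies once in the game of Okada and Shirata (2021).

\result{Theorem 4.4}
The open-offer rule has a unique SPE, and its outcome is the hub path with the order $1,\dots,n$.
The same holds if payoffs are weighted sums of welfare over dates, with nonnegative weights and a positive weight on the final date.
\after

Under this rule every country keeps a veto over its own agreements, but it has none over those of others.
The rule is a country-by-country version of conditional most-favored-nation treatment, one of the forms of open regionalism listed by Bergsten (1997).

\section{A Numerical Example}

Let $n=12$ and $\lambda=2$.
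Table~1 reports the loss on the two paths relative to the tariff war.
These ratios do not depend on $a$.

\begin{table}[h]
\centering\footnotesize\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cccccccccccc|c}
\toprule
Date&0&1&2&3&4&5&6&7&8&9&10&11&Sum\\
\midrule
Hub&1&1.23&1.33&1.31&1.21&1.05&0.84&0.63&0.41&0.22&0.08&0&9.32\\
Accession&1&1.06&1.15&1.25&1.34&1.40&1.40&1.33&1.18&0.91&0.53&0&12.54\\
\bottomrule
\end{tabular}
\caption{The ratio $L(G_d)/H_n$ at $(n,\lambda)=(12,2)$, rounded to two decimals.}
\end{table}

The table and the theorems show that
(1) a single FTA is worse than the tariff war until it has ten members,
(2) no gradual path has a peak below the hub path's $1.33$ or a sum below its $9.32$, and
(3) $k_0=7$.
The accession path is the better of the two at dates 1 to 3.
Hence no path is best at all dates, and Theorem~4.2 does not extend to a very impatient planner.

The example of Okada and Shirata (2021) has $n=8$ and $\lambda=36$, far above the threshold.
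With the same $\lambda$ and $n=164$, the WTO membership at the time of their paper, the least peak loss is $1.77$ times the loss from the tariff war.
With $\lambda=2$ and $n=164$, it is $12.5$ times that loss.

\section{Discussion}

\subsection{Open Regionalism}

The next proposition measures how far open access without consent is from the optimum.

\result{Proposition 6.1}
The cumulative loss of the accession path, divided by that of a hub path, is $(n+4\lambda)/(n+2\lambda)+O(1/n)$, uniformly in $\lambda>0$.
For fixed $\lambda$, the ratio of their peak losses tends to one as $n\to\infty$.
\after

Consider a world with many countries.
If $\lambda$ is large relative to $n$, open access costs nearly twice as much as necessary.
If $\lambda$ is small relative to $n$, open access is far worse than the tariff war for most of its duration, and yet it is nearly optimal.
The loss is then due to gradual preferential liberalization itself.

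By \eqref{tariff}, no tariff ever rises on either path.
The requirement of GATT Article XXIV that external tariffs not increase therefore does not prevent the loss.
Avoiding it takes another instrument, such as the uniform cut of all tariffs that Okada and Shirata (2021) show to benefit every country.

\subsection{Asymmetric Markets, Discounting and Larger Steps}

Suppose that the demand for good $J$ is $a_J-p$ in every country, where $a_J>0$ may differ across goods.
The order of the hubs then matters.

\result{Proposition 6.2}
A gradual path minimizes the undiscounted sum of world welfare losses if and only if it is a hub path on which the countries are ordered by non-increasing $a_J$.
\after

The exporters with the largest markets should thus become hubs first.

In the symmetric economy, hub paths remain the only optimal paths for all discount factors close enough to one.
Indeed, every regime other than global free trade has a positive loss.
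All paths beyond some fixed length therefore cost more than a hub path for discount factors near one.
There are finitely many shorter paths, and the strict inequalities of Theorem~4.2 persist for them by continuity.

The size of the peak does not depend on having just one mover per date.
Suppose that up to $r$ countries move at once.
Such a step can be split into at most $r$ moves, and each inserted regime is at most $r/2$ moves from an original one.
By Lemma~3.2(ii), a move changes the loss by at most $2N\ell(1)$.
The peak is therefore at least $L^*-rN\ell(1)$.
For $\lambda\le n$, $L^*$ is of order $n^3$ and $\ell(1)$ is of order $n$, so this bound is $(1-O(r/n))L^*$.

\subsection{Comparison with Network Design}

Sun et al.\ (2025) study a planner who adds one link per period and prefers networks with more walks.
They show that some optimal path consists of nested split graphs, and they identify the path of a myopic planner.
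Hub and accession regimes are both nested split graphs, so this property would not choose between them.
For our objective and our moves, Theorem~4.2 identifies the path of a patient planner, even though links may be deleted.

For a given number of links, Ahlswede and Katona (1978) show that the sum of squared degrees is maximized by a graph that is essentially a single bloc or a system of hubs.
Apollonio (2024) treats other functions of the degrees.
Such static results do not determine the peak, because a path cannot jump from one shape to the other.
Our proofs use two classical devices.
The count of triples in Appendix~A.6 is that of Goodman (1959), and inequality \eqref{EG} is a form of the inequalities of Erd\H{o}s and Gallai (1960).
What we add is the choice of the dates at which to apply them.

\section{Conclusion}

We have compared all gradual paths to global free trade in the symmetric competing importers model.
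When the number of countries is large relative to the degree of comparative advantage, each of them is at some date much worse than the tariff war.
Making countries hubs one at a time minimizes the cumulative loss, and for $\lambda\ge2$ it minimizes the peak loss as well.

Two questions remain open.
We have not determined whether hub paths minimize the peak exactly for all $\lambda<2$.
Also, our criterion is world welfare, and a planner who cares about the country that is worst off may prefer another path.

\appendix
\section*{Appendices}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\counterwithout{equation}{section}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proof of Lemma 2.1}

\textbf{Part (i)}:
Fix a good whose exporter has $x$ non-partners, and let $t=t(x)$.
Market clearing gives the exporter's price $p=(na-2xt)/(2u)$.
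Since $a\lambda=4(u^2-x)t$, we have $a-2p=2ut$.
A partner therefore imports $2ut$, a non-partner imports $2(u-1)t$, and total exports are $2(Nu-x)t$.

The consumer and producer surplus of an importer with domestic price $p'$ is $a^2/4+(a-2p')^2/4$.
Apart from the constant, a partner obtains $u^2t^2$.
A non-partner obtains $(u-1)^2t^2$ plus the revenue $2(u-1)t^2$, which makes $(u^2-1)t^2$.
The exporter's surplus is a constant plus $[(2+\lambda)p-a]^2/(4s)$, and the expression in brackets is its exports.
Summing over goods gives the formula.

\textbf{Part (ii)}:
Let $i$ and $j$ sign, with $n_i=x\ge1$ and $n_j=y\ge1$ beforehand.
Only the markets of their two goods change.
We use the identity $\tau(x)-\tau(x-1)=\tau(x)\tau(x-1)/u^2$.

Put $X(x)=(Nu-x)t(x)=t_0[u^2-us\tau(x)]$.
Then $X(x-1)-X(x)\ge t_0s/u$, and $X\ge N(u-1)t_0$ on $[0,N]$.
Country $i$'s gain on its own good is
\[
\frac{X(x-1)^2-X(x)^2}{s}\ge2N\Bigl(1-\frac1u\Bigr)t_0^2>\frac83\,t_0^2 .
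\]
Since $N/u^2<(u-1)/u^2<2/9$, we have $1\le\tau(y)<9/7$.
Its loss on good $J$ is therefore
\[
t_0^2\bigl[u^2\bigl(\tau(y)^2-\tau(y-1)^2\bigr)-\tau(y)^2\bigr]
\le t_0^2\bigl[2\tau(y)^3-\tau(y)^2\bigr]<\frac{891}{343}\,t_0^2<\frac83\,t_0^2 .
\]
The same argument applies to $j$. Q.E.D.

\section{Proof of Lemma 3.1}

By Appendix~A.1, the world surplus from a good whose exporter has $x$ non-partners is a constant plus
$t(x)^2[(Nu-x)^2/s+Nu^2-x]$.
At $x=0$ this expression equals $Nu^3t_0^2/s$.
Substituting $t_0=t(x)(u^2-x)/u^2$, we find that the shortfall is
\[
\frac{t(x)^2}{us}\bigl[N(u^2-x)^2-u(Nu-x)^2-us(Nu^2-x)\bigr].
\]
Since $u=N+s$, the bracket equals $sx(u-x)$.
Summing over goods gives \eqref{loss}. Q.E.D.

\section{Proof of Lemma 3.2}

\textbf{Part (i)}:
Expanding $y(u-y)(1-x/u^2)^2-x(u-x)(1-y/u^2)^2$ gives $(y-x)P(x,y)$, which proves \eqref{slope}.
For $0\le x\le u$,
\[
\ell(x)=ux-\sum_{i\ge2}\frac{(i-1)u-i}{u^{2i-3}}\,x^i .
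\]
All coefficients in the sum are positive because $u>3$.
Hence $\ell''<0$ and $\ell'''<0$.

\textbf{Part (ii)}:
It follows that $\delta(x)=\ell(x)-\ell(x-1)$ is decreasing and concave on $[1,u]$.
We have $\delta(1)=\ell(1)>u-1$.
Since $N<u-1$ and $\tau(u-2)<\tau(u-1)<u/(u-1)$,
\[
\delta(N)>\delta(u-1)>-(u-3)\tau(u-1)^2>-\frac{u^2(u-3)}{(u-1)^2}>-(u-1).
\]
Thus $-\delta(1)<\delta(N)\le\delta(x)\le\delta(1)$ for $1\le x\le N$.

\textbf{Part (iii)}:
Choose $c$ with $\max\{0,-\delta(N)\}<c(n-2)<\delta(1)$, and define $f$ by \eqref{split}.
Then $f(x)-f(x-1)=\delta(x)-c(n-2x)$.
This is concave in $x$ and positive at $x=1$ and $x=N$, so it is positive in between. Q.E.D.

\section{Proof of Lemma 4.1}

Let $M$ be the set of the other $r=n-k$ countries, and let $e_j=N-n_j$ be the number of partners of $j$.
The function $\gamma(e)=\ell(N)-\ell(N-e)$ is convex on $[0,N]$, with $\gamma(0)=0$ and $\gamma\le\gamma(N)=\ell(N)$.
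We have
\[
H_n-L(G)=\sum_j\gamma(e_j),\qquad \Gamma:=H_n-H_k=r\gamma(N)+k\gamma(r).
\]
Every $j\notin M$ has $e_j\le r$, and hence $\gamma(e_j)\le e_j\gamma(r)/r$.

If $\gamma(r)\ge0$, then $\sum_j\gamma(e_j)\le\Gamma$ and $\Gamma>0$, which proves the lemma in this case.

Suppose that $\gamma(r)<0$, and write $y_+=\max\{y,0\}$.
A country $i\in M$ has at least $(e_i-r+1)_+$ partners outside $M$.
Thus $\sum_{j\notin M}e_j\ge\sum_{i\in M}(e_i-r+1)_+$, and
\[
\sum_j\gamma(e_j)\le\sum_{i\in M}\varphi(e_i),\qquad
\varphi(e)=\gamma(e)+(e-r+1)_+\frac{\gamma(r)}{r}.
\]
Here $\varphi(0)=0$, and $\varphi(e)<0$ for $0<e\le r-1$.
On $[r-1,N]$ the function $\varphi$ is convex, with $\varphi(r-1)\le0$ and $\varphi(N)=\Gamma/r$.
Hence $\varphi\le\max\{0,\Gamma/r\}$, which gives the first claim.
If $\Gamma<0$, then $\varphi(e)<0$ for all $e>0$.
Unless $G$ is the tariff war, some $i\in M$ has $e_i>0$, and the second claim follows. Q.E.D.

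\section{Proof of Theorem 4.1}

Fix $n$, and regard $u=N+s$ and $E=u^2-N$ as functions of $s\ge1$.
Let
\[
R(s)=\frac{H_{n-1}}{H_n}=\frac{n-2}{n}\Bigl(1+\frac1s\Bigr)\Bigl(1+\frac1E\Bigr)^{-2}.
\]
Since $u\ge s+2$, we have $E>u(u-1)\ge u(s+1)\ge(s+2)(s+1)>4s$.
Therefore
\[
(\log R)'(s)=-\frac1{s(s+1)}+\frac{4u}{E(E+1)}<0 .
\]
If $\lambda\ge n-4$, then $(n-2)(s+1)\le ns$, so $R<1$.
If $n\ge5$ and $\lambda=n-5$, then $E-1-n(n-3)=(5n^2-22n+25)/4>0$.
In this case $R>1$, because
\[
\Bigl(1+\frac1E\Bigr)^2<1+\frac2{E-1}<1+\frac{2}{n(n-3)}=\frac{n-2}{n}\Bigl(1+\frac1s\Bigr).
\]
Hence there is $\lambda^*(n)$ in the stated range such that $H_{n-1}>H_n$ if and only if $\lambda<\lambda^*(n)$.

\textbf{Part (i)}:
For $k\ge2$, $H_k$ is a product of positive concave functions of $k$, so $H_{k+1}/H_k$ is non-increasing.
As $H_n\ge H_{n-1}$, we obtain $H_1\le\dots\le H_n$.
At date $d\le n-1$ of any gradual path, at least $n-d$ countries have not moved, and they have no FTA among themselves.
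Lemma~4.1 gives $L(G_d)\ge H_{n-d}$.

\textbf{Part (ii)}:
The first regime on a path that differs from the tariff war has $n-1$ countries with no FTA among themselves.
The first two claims follow from Lemma~4.1 with $k=n-1$ and $k=k_0$.
For fixed $\lambda$ and any constant $C$, we have $H_k/H_n=(1+o(1))\,k(k-1)/(ns)$ uniformly over $k\le C\sqrt n$.
Hence $k_0/\sqrt n\to\sqrt s$. Q.E.D.

\section{Proof of Theorem 4.2 and Proposition 6.2}

Markets are separate, and $t_0$ is proportional to the demand intercept.
With intercepts $a_J$, the world loss is therefore proportional to $\sum_jw_j\ell(n_j)$, where $w_j=a_J^2$.
Theorem~4.2 is the case of equal weights.
Label the countries so that $w_1\ge\dots\ge w_n$, and call the hub path with the order $1,\dots,n$ the reference path.
By \eqref{split}, the loss is $cD+F$, where
\[
D(G)=\sum_jw_jn_j(N-n_j),\qquad F(G)=\sum_jw_jf(n_j).
\]
Fix a gradual path, and fix a mover $v_d$ for each step from $G_d$ to $G_{d+1}$.

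\vspace{1ex}\noindent\textit{Step 1. The reference path minimizes $\sum_dF(G_d)$.}
At date $d\le n-2$, at least $n-d$ countries have not moved, and each of them has $n_j\ge n-d-1\ge1$.
Hence $T\ge n-1$ and
\[
F(G_d)\ge f(n-d-1)(w_{d+1}+\dots+w_n).
\]
The reference path attains all these bounds and has $F(G_{n-1})=0$.
Conversely, equality at date $d$ requires that exactly $n-d$ countries have not moved, that their total weight is the least possible, and that all other countries are hubs.
Also, $F$ vanishes only under global free trade.
The minimizers of $\sum_dF(G_d)$ are thus exactly the hub paths with non-increasing weights.

\vspace{1ex}\noindent\textit{Step 2. A lower bound for $\sum_dD(G_d)$.}
Call a set $S$ of three countries \emph{free} if all three of its pairs are partners, and \emph{mixed} if one or two of them are.
Let $\omega_d(S)$ be the total weight of the members of $S$ that have exactly one partner in $S$ at date $d$.
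A mixed triple has two such members, and any other triple has none.
Country $j$ is counted in $n_j(N-n_j)$ triples, so
\[
\sum_dD(G_d)=\sum_{d=0}^{T-1}\sum_S\omega_d(S).
\]
Group the terms $(d,S)$ by the set $Q=S\cup\{v_d\}$, which has three or four members.
We claim that, for every set $Q$ of either size, its group contains a term in which $S$ is mixed at date $d$.

To see this, let $d+1$ be the first date at which $Q$ contains a free triple.
This triple contains $v_d$, and its other two members are already partners at date $d$.
Take $S=Q$ if $|Q|=3$, and $S=Q\setminus\{v_d\}$ if $|Q|=4$.
At date $d$, the triple $S$ contains those two partners and is not free.
This proves the claim.
Each group therefore contributes at least the sum of the two smallest weights in $Q$.

\vspace{1ex}\noindent\textit{Step 3. The reference path attains this bound.}
On the reference path, $v_d=d+1$, and $S$ is mixed at date $d$ if and only if exactly one of its members has a label at most $d$.
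A nonzero term in the group of $Q$ must then have $v_d$ equal to the second smallest label in $Q$.
This determines $d$ and $S$.
The two members counted in $\omega_d(S)$ are those that are not hubs, and they have the two largest labels in $Q$.
The group contributes exactly the two smallest weights.

\vspace{1ex}
The reference path thus minimizes both sums, and so does every hub path with non-increasing weights.
By Step~1, every other path has a strictly larger cumulative loss. Q.E.D.

\section{Proof of Lemma 4.2}

Let $b=N-z\ge1$.
Consider the first date at which at least $b$ countries have $n_j\le h$.
It exists because the path ends at global free trade, and it is not date $0$ because $h<N$.

At the preceding date, at most $b-1$ countries had $n_j\le h$.
A move changes $n_j$ by at most one for every country except the mover.
Hence at most $b$ countries now have $n_j\le h-1$.
We can therefore choose a set $A$ of exactly $b$ countries such that $n_j\le h$ on $A$ and $n_j\ge h$ for the $z+1$ countries outside $A$.

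Let $B$ be the set of countries with $n_j>z$.
It is disjoint from $A$.
A country $j\in B$ has at most $z$ non-partners outside $A$, so it has at least $n_j-z$ in $A$.
Counting these pairs from the side of $A$ gives
\begin{equation}
\sum_{j\in A}n_j\ge\sum_{j\in B}(n_j-z).
\label{EG}
\end{equation}
Put $\kappa=g(h)/h\ge0$.
Concavity on $[0,h]$, $[h,z]$ and $[z,N]$, together with \eqref{barrier}, gives
\[
g(n_j)\ge
\begin{cases}
\kappa n_j&\text{if }j\in A,\\
g(z)&\text{if }j\notin A\cup B,\\
g(z)-\kappa(n_j-z)&\text{if }j\in B.
\end{cases}
\]
Summing over $j$ and using \eqref{EG}, we obtain $\sum_jg(n_j)\ge(z+1)g(z)$. Q.E.D.

\section{Proof of Theorem 4.3}

A hub path shows that $L^*\le\max_kH_k$ for every $\lambda$.

\textbf{Part (i)}:
If $k=n$ maximizes $H_k$, the reverse inequality holds at date $0$.
Otherwise let $k=z+1$ be a maximizer, where $1\le z\le N-1$.
Since $s\ge2$, we have $z\le u-3$.
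Let $h\le z$ be the least positive integer with $\ell(h)\ge\ell(z)$.
By Lemma~4.2, it suffices to prove
\begin{equation}
\frac{\ell(z)-\ell(N)}{N-z}\le\tau(z)^2(z-2)\le\frac{\ell(h)}{h}.
\label{chain}
\end{equation}

\noindent\textit{Step 1. The number $V=2z(z-1)/u^2$ is at most one.}
If $u\le12$, then
\[
2z(z-1)\le2(u-3)(u-4)=u^2+(u-2)(u-12)\le u^2 .
\]
Let $u>12$.
By the choice of $z$ and \eqref{slope},
\[
0\le H_{z+1}-H_z=z\,\tau(z)^2\bigl[u-z+\tau(z-1)^2P(z-1,z)\bigr].
\]
As $u>z$ and $\tau\ge1$, this implies $u-z+P(z-1,z)\ge0$.
Thus $3z\le2u+1+\theta z(z-1)<2u+3$, and $V<8/9+4/(3u)<1$.

\vspace{1ex}\noindent\textit{Step 2. The first inequality in \eqref{chain}.}
We have $-P(z,N)=z(1-\theta N)-s$ and $1-\theta N=\tau(N)^{-2}+Ns/u^4$.
By \eqref{slope},
\[
\frac{\ell(z)-\ell(N)}{N-z}=\tau(z)^2\Bigl[z-s\,\tau(N)^2\Bigl(1-\frac{Nz}{u^4}\Bigr)\Bigr].
\]
Since $1-Nz/u^4\ge1/\tau(N)$, the bracket is at most $z-s\le z-2$.

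\vspace{1ex}\noindent\textit{Step 3. The second inequality in \eqref{chain}.}
Put $\alpha=2z(h-1)/u^2\ge0$ and $\beta=2(z-h)/(u^2-h)\in[0,1]$.
Since $\ell(h-1)<\ell(z)$, we have $P(h-1,z)>0$, and hence $u-h>z-1-\alpha$.
Moreover, $\tau(h)^2/\tau(z)^2=(1-\beta/2)^2\ge1-\beta$.
From $zh\le u^2$ we obtain $(z-1)\beta\le2z(z-h)/u^2$, so that $\alpha+(z-1)\beta\le V$.
Therefore
\[
\frac{\ell(h)}{h\,\tau(z)^2}\ge(u-h)(1-\beta)\ge(z-1-\alpha)(1-\beta)\ge z-1-V\ge z-2 .
\]

\textbf{Part (ii)}:
Here $n<u\le3n/2$ and $\tau=1+O(1/n)$ on $[0,N]$.
Thus $H_{z+1}=z^2(u-z)+O(n^2)$.
On $[0,u]$, the function $z^2(u-z)$ is maximized at $2u/3\le n$, which is within distance one of an integer in $[0,N]$.
Hence $\max_kH_k=4u^3/27+O(n^2)$.
For $\lambda\ge2$, this is also the value of $L^*$.

For $\lambda<2$ and $n\ge4$, apply Lemma~4.2 to $g(x)=x(N-x)$, with $z=\lfloor2n/3\rfloor$ and $h=N-z$.
Both conditions in \eqref{barrier} hold with equality.
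Since $\ell\ge g$ and $u<n+1$,
\[
L^*\ge(z+1)z(N-z)=\frac{4u^3}{27}+O(n^2).
\]
Dividing by $H_n=n^2s\,(1+O(1/n))$ gives the formula in both cases. Q.E.D.

\section{Proof of Theorem 4.4}

We argue backward from the last stage.
Suppose that at all stages after $i$, whatever the history, all possible offers are made and every offer is accepted.
The decision on a pair $\{i,j\}$ at stage $i$ then determines the status of this pair from date $i$ on, and it affects no other pair.
By Lemma~2.1(ii), acceptance is strictly better for a recipient $j$, whatever the other recipients do.
By the same lemma, each additional offer strictly raises the payoff of $i$.
So $i$ makes all possible offers.
This determines a unique SPE, in which country $i$ becomes a hub at stage $i$. Q.E.D.

\section{Proof of Proposition 6.1}

Let $\rho=n/u\in(0,1)$.
Uniformly in $\lambda$ and in $x\in[0,N]$, we have $\ell(x)/u=x(1-\rho x/n)+O(1)$.
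At date $d=(1-\xi)n$, the losses on the hub path and the accession path, divided by $un^2$, are therefore
\[
\xi^2(1-\rho\xi)\qquad\text{and}\qquad(1-\xi)\xi(1-\rho\xi)+\xi(1-\rho),
\]
each up to $O(1/n)$.
Their integrals over $[0,1]$ are $(4-3\rho)/12$ and $(8-7\rho)/12$, and $(8-7\rho)/(4-3\rho)=(n+4\lambda)/(n+2\lambda)$.
For fixed $\lambda$, $\rho$ tends to one, and both maxima tend to $4/27$. Q.E.D.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{0.7ex}

Ahlswede, R. and G. O. H. Katona (1978). Graphs with maximal number of adjacent pairs of edges. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 32, 97--120.

Apollonio, N. (2024). Functions that are uniquely maximized by sparse quasi-star graphs, and uniquely minimized by quasi-complete graphs. arXiv:2401.06552.

Bergsten, C. F. (1997). Open regionalism. \emph{The World Economy} 20, 545--565.

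Erd\H{o}s, P. and T. Gallai (1960). Graphs with prescribed degrees of vertices (in Hungarian). \emph{Matematikai Lapok} 11, 264--274.

Furusawa, T. and H. Konishi (2007). Free trade networks. \emph{Journal of International Economics} 72, 310--335.

Goodman, A. W. (1959). On sets of acquaintances and strangers at any party. \emph{American Mathematical Monthly} 66, 778--783.

Goyal, S. and S. Joshi (2006). Bilateralism and free trade. \emph{International Economic Review} 47, 749--778.

Kemp, M. C. and H. Y. Wan (1976). An elementary proposition concerning the formation of customs unions. \emph{Journal of International Economics} 6, 95--97.

Krugman, P. (1991). Is bilateralism bad? In E. Helpman and A. Razin (eds.), \emph{International Trade and Trade Policy}. MIT Press.

Lake, J. (2017). Free trade agreements as dynamic farsighted networks. \emph{Economic Inquiry} 55, 31--50.

Missios, P., K. Saggi and H. M. Yildiz (2016). External trade diversion, exclusion incentives and the nature of preferential trade agreements. \emph{Journal of International Economics} 99, 105--119.

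Mukunoki, H. and K. Tachi (2006). Multilateralism and hub-and-spoke bilateralism. \emph{Review of International Economics} 14, 658--674.

Okada, A. and Y. Shirata (2021). The formation of global free trade agreement. arXiv:2103.16118.

Panagariya, A. and P. Krishna (2002). On necessarily welfare-enhancing free trade areas. \emph{Journal of International Economics} 57, 353--367.

Sun, Y., W. Zhao and J. Zhou (2025). Sequential network design. arXiv:2409.14136.

Viner, J. (1950). \emph{The Customs Union Issue}. Carnegie Endowment for International Peace.

Zhang, J., L. Xue and L. Zu (2013). Farsighted free trade networks. \emph{International Journal of Game Theory} 42, 375--398.

\endgroup
\end{document}
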